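\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\RR}{\mathbb{R}}

\title{Margin Caps in Credence Goods Markets\\ with Limited Credibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert prices $N$ treatments and designs an experiment about a client's problem, but with some probability he can falsify its result. Hu and Lei (2023a) solved this game for two problems. We characterize the expert's optimum for every $N$, prior and credibility level under two assumptions: each problem has its own uniquely efficient treatment, and no treatment is worth more to any client than to the one it is meant for. It is optimal to charge each treatment's full value, subject to one common cap on margins. The expert's value is the maximum, over the cap, of an explicit linear program. Whenever credibility benefits him, every expert-preferred equilibrium prices its sales in this way and leaves the client nothing. With three problems, even a credible expert may overtreat. The second assumption is necessary for our formula to hold at all credibility levels. Without it, at any fixed positive rational credibility, the value has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.

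\bigskip
\noindent\textbf{Keywords:} Credence Goods, Limited Commitment, Multiproduct Pricing, Overtreatment

\noindent\textbf{JEL Code:} D42, D82, D83, L12
\end{abstract}

\tableofcontents

\section{Introduction}

A patient who recovers after surgery seldom learns whether tablets would have done as well. A driver whose car runs again seldom learns whether the new gearbox was needed. In markets for such credence goods, the person who diagnoses the problem also profits from the cure. A natural remedy is to monitor the diagnosis, but monitoring is imperfect, and the seller can adjust his prices to it.

Hu and Lei (2023a) study this interaction with two problems and two treatments. An expert posts prices and designs an experiment. With probability $\chi$, his \emph{credibility}, the client sees the true result. Otherwise she sees whatever he likes. Their main result identifies a credibility threshold. Below it the expert earns the surplus of the minor problem. Above it he uses a fully-revealing experiment, gains strictly from further credibility, and leaves the client nothing. Their argument computes the expert's value at each price pair and then optimizes. With many treatments this route is much harder: the expert must also decide which treatment each lie should point to, and every price constrains every other because the client may buy whatever she likes.

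This paper characterizes the expert's optimum for any number $N$ of problems and treatments. Treatments need not be ranked and may cure only in part. We assume that each problem has its own uniquely efficient treatment, and that a treatment is worth most to the client it is meant for. Both assumptions hold in the binary model.

Our main result (Proposition~\ref{prp:main}) is that the $N$ prices reduce to one number. At every prior and credibility level, an optimal price list is
\[
p_j=\min\{l_j,\ c_j+r\},
\]
where $l_j$ is the value of treatment $j$ to its intended client, $c_j$ is its cost, and $r$ is a common \emph{margin cap}. The expert's value is the maximum over $r$ of a linear program. Whenever credibility benefits him, every expert-preferred equilibrium sells only at such prices and leaves the client nothing. When the lowest and the highest surplus are each attained by a single problem, we obtain closed forms below one explicit threshold and above another (Proposition~\ref{prp:closed}). With two problems the thresholds coincide, and we recover the formula of Hu and Lei. Between the thresholds we do not have a general closed form.

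Several features appear only with more than two problems. Suppose that stronger treatments cure all milder problems, and that costs and surpluses rise with severity. If credibility benefits the expert, overtreatment is then negatively assortative: the milder the problem, the stronger the unnecessary treatment (Proposition~\ref{prp:ladder}). A three-problem example shows that two conclusions of the binary model fail. Above the point where credibility starts to pay, the expert's value can be flat in credibility, and even a credible expert overtreats (Corollary~\ref{cor:example}).

Our second assumption cannot be weakened. If it fails, so does the formula for all $\chi$ near one, although for $\chi<1$ the formula stays within a factor $1+\ln\frac1{1-\chi}$ of the value (Proposition~\ref{prp:sharp}). The problem also becomes NP-hard at every fixed rational $\chi>0$ (Proposition~\ref{prp:hard}).

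\subsection{Literature}

The study of credence goods goes back to Darby and Karni (1973). In the terms of the survey by Dulleck and Kerschbamer (2006), our model has verifiability and no liability. The two closest papers are Hu and Lei (2023a), with two problems and any credibility, and Hu and Lei (2023b), with $N$ ranked treatments and no credibility. The latter shows that the expert earns as much as if he could tailor prices to the client's belief. We extend this conclusion to all credibility levels under our two assumptions. Their construction gives the same margin to all treatments sold, which is in general no longer optimal once $\chi>0$.

The communication protocol is that of Lipnowski, Ravid and Shishkin (2022); see also Min (2021). It lies between persuasion (Kamenica and Gentzkow, 2011) and cheap talk with transparent motives (Lipnowski and Ravid, 2020). We borrow two ideas from Lipnowski, Ravid and Shishkin: the sender's best messages must carry a share $1-\chi$ of every state, and all payoffs can be capped at the payoff of those messages. In their work the cap is a device for computing the value of a fixed game. Here it turns out to describe the optimal prices.

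Joint design of prices and information under full commitment is studied by Bergemann, Heumann and Morris (2022) and by Cai, Li and Wu (2025). The latter give approximation guarantees and sufficient conditions for full extraction with many products. Negatively assortative pooling is known from other persuasion problems (Goldstein and Leitner, 2018; Kolotilin, Corrao and Wolitzky, 2025). Our hardness proof adapts the covering reductions of envy-free pricing (Guruswami et al., 2005) to a seller who can also pool and lie.

\section{Model}

Client (she) has one of the problems $T=\{t_1,\dots,t_N\}$, where $N\ge2$ and $t_i$ has prior probability $\mu_i>0$. Expert (he) offers treatments $a_1,\dots,a_N$. Treatment $a_j$ costs him $c_j\ge0$ and is worth $w_{ij}\ge0$ to a Client with problem $t_i$. Write
\[
l_i=w_{ii},\qquad g_{ij}=w_{ij}-c_j,\qquad s_i=g_{ii},\qquad S=\sum_i\mu_is_i ,
\]
and label the problems so that $s_1\le\dots\le s_N$. Buying nothing is action $a_0$, with surplus $g_{i0}=0$. The \emph{margin} of $a_j$ at price $p_j$ is $p_j-c_j$.

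\paragraph{Information.} Messages lie in a finite set $M$ with $|M|\ge2N$. Expert's credibility is $\chi\in[0,1]$. Play proceeds as follows.
\begin{enumerate}
\item Expert announces a price list $p\in\RR_+^N$ and an experiment $\xi:T\to\Delta M$.
\item The problem is drawn and Expert learns it. Independently, he is \emph{credible} with probability $\chi$, in which case the message is drawn from $\xi$. Otherwise he chooses the message.
\item Client sees the message, but not how it arose, and picks an action from $A=\{a_0,\dots,a_N\}$.
\item If she has $t_i$ and buys $a_j$, she receives $w_{ij}-p_j$ and he receives $p_j-c_j$. Under $a_0$ both receive zero.
\end{enumerate}

\paragraph{Assumptions.} We maintain (A1) throughout. We also impose (A2), except in Lemma~\ref{lmm:upper} and Section~\ref{sec:drop}.
\begin{enumerate}[label=(A\arabic*)]
\item $s_i>0$, and $s_i>g_{ij}$ for all $j\neq i$.
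\item $w_{ij}\le l_j$, or equivalently $g_{ij}\le s_j$, for all $i$ and $j$.
\end{enumerate}
For instance, let each $a_j$ cure $t_j$ and an arbitrary set of other problems, so that $w_{ij}=l_i$ if $a_j$ cures $t_i$ and $w_{ij}=0$ otherwise. Both assumptions hold if all $s_i$ are positive, and $c_i<c_j$ and $l_i\le l_j$ whenever $a_j$ cures another problem $t_i$. A leading case is the \emph{ladder}, in which $a_j$ cures exactly $t_1,\dots,t_j$, with $c_1<\dots<c_N$ and $0<s_1<\dots<s_N$. The model of Hu and Lei (2023a) is the ladder with $N=2$.

\subsection{Solution concept}

Like Hu and Lei (2023a), we select the perfect Bayesian equilibria that Expert prefers.

\begin{definition}
A \emph{$p$-equilibrium} is an experiment $\xi$, a strategy $\sigma:T\to\Delta M$ for non-credible Expert, a strategy $\rho:M\to\Delta A$ for Client, and beliefs $\eta:M\to\Delta T$, such that:
\begin{enumerate}
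\item $\eta$ follows Bayes's rule from $\chi\xi+(1-\chi)\sigma$ at every message of positive probability;
\item at every message, $\rho$ is optimal for Client given $\eta$ and $p$;
\item $\sigma$ uses only messages that maximize Expert's expected margin given $\rho$.
\end{enumerate}
\end{definition}

Expert's \emph{equilibrium value} $\ev_\chi$ is the supremum of his ex ante expected payoff over all price lists and $p$-equilibria. An \emph{equilibrium} is a price list together with a $p$-equilibrium that attains $\ev_\chi$, and such a price list is \emph{optimal}. Expert \emph{benefits from credibility} if $\ev_\chi>\ev_0$.

\section{Benchmarks}

The following cases are known. Our proofs do not use them.

\subsection{No credibility}

Let $\pi(\eta)=\max_{0\le j\le N}\sum_i\eta_ig_{ij}$ be the profit of a seller who tailors prices to the belief $\eta$. For ranked treatments, Hu and Lei (2023b, Theorem~1) show that $\ev_0$ is the quasiconcave envelope of $\pi$ at the prior. This is the largest $r$ for which the prior splits into beliefs with $\pi\ge r$.

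\subsection{Full credibility}

If $\chi=1$, Expert can reveal the problem and charge $p_j=l_j$. By (A2), Client is then willing to buy the efficient treatment. Hence $\ev_1=S$.

\subsection{Two problems}\label{sec:binary}

For the ladder with $N=2$ and $\chi\in(0,1)$, Hu and Lei (2023a, Proposition~3) show that
\begin{equation}\label{eq:HL}
\ev_\chi=\begin{cases}
s_1&\text{if }\chi\le 1-\dfrac{\mu_2(s_2-s_1)}{\mu_1(c_2-c_1)},\\[2mm]
S-(1-\chi)\mu_1(c_2-c_1)&\text{otherwise.}
\end{cases}
\end{equation}
In the second case the optimal price list is unique. It sets $p_1=l_1$, and $p_2$ makes Client just willing to follow a recommendation of $a_2$.

\section{Limited credibility}

We first find what Expert can earn with a one-parameter family of price lists. We then show that no other price list does better.

\subsection{Expert's payoff under a margin cap}

For $r\in[s_1,s_N]$, define the \emph{capped price list} $p^r$ by
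\[
p^r_j=\min\{l_j,\ c_j+r\}.
\]
Think of $x_{ij}$ as the probability that the problem is $t_i$ and Expert recommends $a_j$ at margin $r$. Let $y_i=\sum_jx_{ij}$. With the remaining probability $\mu_i-y_i$, he reveals $t_i$ and earns $\min\{s_i,r\}$. This suggests the program
\begin{equation}\label{prg}\tag{$\mathcal M_\chi$}
\Pi^*_\chi=\max_{r\in[s_1,s_N],\ x\in\RR_+^{N\times N}}\ \Pi(r,x),\quad
\Pi(r,x)\equiv\sum_i\big[ry_i+(\mu_i-y_i)\min\{s_i,r\}\big],
\end{equation}
subject to
\begin{align}
&(1-\chi)\mu_i\le y_i\le\mu_i&&\text{for all }i,\label{eq:C}\tag{C}\\
&b_j\equiv\sum_ix_{ij}(g_{ij}-r)\ge0&&\text{for all }j.\label{eq:B}\tag{B}
\end{align}
Constraint \eqref{eq:C} says that non-credible Expert always goes for the margin $r$. Constraint \eqref{eq:B} says that the clients in column $j$ are willing, on average, to pay $c_j+r$ for $a_j$. No constraint compares one treatment with another, and for fixed $r$ the program is linear. The feasible set is compact. It contains $(s_1,\operatorname{diag}\mu)$, so $\Pi_\chi^*\ge s_1$.

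\begin{lemma}\label{lmm:lower}
Under (A1) and (A2), every feasible $(r,x)$ yields a $p^r$-equilibrium in which Expert earns $\Pi(r,x)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The comparisons between treatments can be omitted for a simple reason. A treatment with margin below $r$ is priced at $l_j$, so by (A2) it offers no rent at any belief. A Client who is willing to buy some treatment of margin $r$ therefore has a best response of margin $r$.

\begin{lemma}\label{lmm:upper}
Under (A1) alone, Expert earns at most $\Pi^*_\chi$ in any $p$-equilibrium, for any $p$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Here $r$ is the payoff of Expert's best messages. The difficulty is that a worse message may pool problems whose surpluses lie on both sides of $r$. We remove low-value clients from such a pool until it supports the margin $r$, and we treat the removed clients efficiently. This never lowers the payoff.

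\subsection{Expert's equilibrium value}

\begin{proposition}\label{prp:main}
Assume (A1) and (A2), and let $\chi\in[0,1]$.
\begin{enumerate}[(i)]
\item $\ev_\chi=\Pi^*_\chi$. If $(r,x)$ solves \eqref{prg}, then $p^r$ is an optimal price list.
\item Suppose that Expert benefits from credibility. Then for every equilibrium there is a solution $(r,x)$ of \eqref{prg} such that:
\begin{enumerate}[(a)]
\item every treatment $a_j$ that is sold with positive probability has price $p^r_j$;
\item $x_{ij}$ is the probability that the problem is $t_i$ and $a_j$ is sold at margin $r$;
\item with probability $\mu_i-y_i$, which is zero if $s_i\ge r$, the problem $t_i$ is revealed and $a_i$ is sold at price $l_i$;
\item Client's payoff is zero.
\end{enumerate}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

At low and at high credibility the program can be solved explicitly. Let
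\[
\underline\chi=1-\frac1{\mu_1}\sum_{i\ge2}\mu_i\max_{j\ge2}\frac{g_{ij}-s_1}{s_1-g_{1j}},
\qquad
\bar\chi=1-\frac{\omega\,\mu_N(s_N-s_{N-1})}{D},
\]
where
\[
D=\sum_{i<N}\mu_i(s_i-g_{iN})>0,\qquad
\omega=\min_{i<N}\frac{s_i-g_{iN}}{s_{N-1}-g_{iN}}\in(0,1].
\]
Thus $D$ is the surplus lost if every Client receives $a_N$.

\begin{proposition}\label{prp:closed}
Assume (A1) and (A2).
\begin{enumerate}[(i)]
\item If $s_1<s_2$, then $\ev_\chi=s_1$ if and only if $\chi\le\underline\chi$.
\item If $s_{N-1}<s_N$ and $\max\{\bar\chi,0\}<\chi<1$, then $\ev_\chi=S-(1-\chi)D$. The unique optimal price list has $p_j=l_j$ for $j<N$ and $p_N=c_N+\hat r$, where
\[
\hat r=\frac{\mu_Ns_N+(1-\chi)\sum_{i<N}\mu_ig_{iN}}{\mu_N+(1-\chi)(1-\mu_N)}.
\]
The value is attained by a fully-revealing experiment, with non-credible Expert always reporting $t_N$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:closed}.
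\end{proof}

In the ladder the inner maximum is attained at $j=i$, so
\[
\underline\chi=1-\sum_{i\ge2}\frac{\mu_i(s_i-s_1)}{\mu_1(c_i-c_1)}.
\]
If $N=2$, then $\omega=1$ and $\bar\chi=\underline\chi$, and Proposition~\ref{prp:closed} reduces to \eqref{eq:HL}.

\subsection{Expert's disclosure}

In the ladder we can also say who is overtreated, and with what. The ladder has \emph{diminishing returns} if $(s_{i+1}-s_i)/(c_{i+1}-c_i)$ is nonincreasing in $i$.

\begin{proposition}\label{prp:ladder}
Consider a ladder in which Expert benefits from credibility. Fix an equilibrium, let $(r,x)$ be as in Proposition~\ref{prp:main}(ii), and let $k$ be the number of problems with $s_i<r$.
\begin{enumerate}[(i)]
\item A problem $t_i$ with $i>k$ always receives $a_i$. A problem $t_i$ with $i\le k$ receives either $a_i$ or some $a_j$ with $j>k$.
\item If $i<i'\le k$, $x_{ij}>0$ and $x_{i'j'}>0$, then $j\ge j'$.
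\item Under diminishing returns, if $i<i'\le k$ and $y_{i'}>(1-\chi)\mu_{i'}$, then $y_i=\mu_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ladder}.
\end{proof}

Each serious problem creates a rent, which Expert uses up by pooling it with milder problems. Adding $t_i$ to the pool for $a_j$ uses $c_j+r-l_i$ of that rent. This amount is log-supermodular in $(c_j,l_i)$, so the mildest problems have a comparative advantage in the most expensive pools. This is part (ii). Part (iii) is a cutoff rule: if credible Expert ever overtreats a problem, then all milder problems are always overtreated.

\section{Welfare analysis}

\subsection{Comparative statics}

\begin{proposition}\label{prp:welfare}
Assume (A1) and (A2). Then $\ev_\chi$ is continuous and nondecreasing in $\chi$. Let $\chi^*$ be the largest $\chi$ with $\ev_\chi=\ev_0$.
\begin{enumerate}[(i)]
\item For $\chi>\chi^*$, Client's payoff is zero in every equilibrium.
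\item If $\ev_0\notin\{s_1,\dots,s_N\}$, then $\chi^*=0$.
\item If $s_1<s_2$ and $\underline\chi\ge0$, then $\chi^*=\underline\chi$. For each $\chi\le\chi^*$, some equilibrium then gives Client $S-s_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:welfare}.
\end{proof}

The policy conclusion of Hu and Lei (2023a) therefore holds for any number of problems. As long as Expert sets prices, monitoring that raises his value leaves Client with nothing. Continuity also shows that endogenous prices rule out the collapse of trust that Lipnowski, Ravid and Shishkin (2022) find in games with fixed payoffs.

\subsection{Monitoring with three problems}

In the binary model, once credibility benefits Expert, further monitoring strictly raises total surplus, and only non-credible Expert overtreats. Neither statement extends to three problems.

\begin{corollary}\label{cor:example}
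Consider the ladder with $c=(1,2,3)$, $l=(2,4,6)$ and a uniform prior. Then
\[
\ev_0<\ev_\chi=\tfrac{16}9\ \text{ for }\chi\in\big[\tfrac23,\tfrac79\big],
\qquad
\ev_\chi=1+\chi\ \text{ for }\chi\in\big[\tfrac79,1\big].
\]
For $\chi\in(\frac23,\frac79)$, credible Expert overtreats $t_1$ with positive probability in every equilibrium.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

On the flat stretch it is optimal to keep the cap at $s_2$. Any higher cap would make non-credible Expert overtreat $t_2$ as well, a discrete loss. Expert therefore holds prices fixed and offsets extra monitoring by building overtreatment into the experiment. Here $\bar\chi=\frac79$, so the threshold in Proposition~\ref{prp:closed}(ii) cannot be lowered in general.

\section{Discussions}

\subsection{Variants and computation}\label{sec:variants}

Credibility may depend on the problem. If Expert is credible with probability $\chi_i$ under $t_i$, replace $\chi$ by $\chi_i$ in \eqref{eq:C}. Lemmas~\ref{lmm:lower} and~\ref{lmm:upper} and Proposition~\ref{prp:main} then hold with the same proofs. Moreover, the proof of Lemma~\ref{lmm:upper} treats each message separately. So, under (A1) and (A2), Expert would gain nothing from announcing a different price list for each message.

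The optimum is also easy to approximate. If $(r,x)$ is feasible and $s_1\le r'\le r$, then $(r',x)$ is feasible and
\begin{equation}\label{eq:scale}
\Pi(r',x)\ge\frac{r'}r\,\Pi(r,x).
\end{equation}
It thus suffices to solve the linear program at the caps $s_1(1+\varepsilon)^k\le s_N$, $k=0,1,\dots$, to come within a factor $1+\varepsilon$ of $\Pi_\chi^*$. Under (A1) and (A2), this is a fully polynomial approximation scheme for $\ev_\chi$.

\subsection{Dropping the second assumption}\label{sec:drop}

\begin{proposition}\label{prp:sharp}
Assume (A1) only.
\begin{enumerate}[(i)]
\item For $\chi<1$,
\[
\frac{\Pi^*_\chi}{1+\ln\frac1{1-\chi}}\le\ev_\chi\le\Pi_\chi^*,
\]
and price lists with equal margins suffice for the lower bound.
\item If (A2) fails, then $\ev_\chi<\Pi_\chi^*$ for all $\chi$ sufficiently close to one. Hence $\ev_\chi=\Pi^*_\chi$ for all $\chi$ if and only if (A2) holds.
\end{enumerate}
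\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

At $\chi=0$, part (i) gives $\ev_0=\Pi_0^*$ without (A2), which is the envelope formula of Hu and Lei (2023b). No comparably tractable formula should be expected at any positive credibility.

\begin{proposition}\label{prp:hard}
Fix a rational $\chi\in(0,1]$. Unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial approximation scheme for $\ev_\chi$ on the class of markets that satisfy (A1).
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The markets in this proof have unranked treatments. We leave open the exact value for ranked treatments when a milder problem can cause a larger loss and $\chi>0$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bergemann, D., T. Heumann and S. Morris (2022). Screening with persuasion. arXiv:2212.03360.

Cai, Y., Y. Li and J. Wu (2025). Multi-dimensional screening with endogenous information disclosure. arXiv:2502.17809.

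Darby, M. and E. Karni (1973). Free competition and the optimal amount of fraud. \emph{Journal of Law and Economics} 16.

Dulleck, U. and R. Kerschbamer (2006). On doctors, mechanics, and computer specialists: The economics of credence goods. \emph{Journal of Economic Literature} 44.

Garey, M. and D. Johnson (1979). \emph{Computers and Intractability}. Freeman.

Goldstein, I. and Y. Leitner (2018). Stress tests and information disclosure. \emph{Journal of Economic Theory} 177.

Guruswami, V., J. Hartline, A. Karlin, D. Kempe, C. Kenyon and F. McSherry (2005). On profit-maximizing envy-free pricing. \emph{Proceedings of SODA}.

Hu, X. and H. Lei (2023a). Credibility in credence goods markets. arXiv:2310.09544.

Hu, X. and H. Lei (2023b). Information transmission in monopolistic credence goods markets. arXiv:2303.13295, April 2023 version. Also listed as ``Irrelevance of personalized pricing under strategic market segmentation.''

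Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101.

Kolotilin, A., R. Corrao and A. Wolitzky (2025). Persuasion and matching: Optimal productive transport. \emph{Journal of Political Economy} 133.

Lipnowski, E. and D. Ravid (2020). Cheap talk with transparent motives. \emph{Econometrica} 88.

Lipnowski, E., D. Ravid and D. Shishkin (2022). Persuasion via weak institutions. \emph{Journal of Political Economy} 130.

Min, D. (2021). Bayesian persuasion under partial commitment. \emph{Economic Theory} 72.
\par\endgroup

\appendix
\section{Appendix}

For $z\in\RR_+^N$, write $|z|=\sum_iz_i$. We use two elementary facts. First, $\Pi$ depends on $x$ only through $y$, and it rises in $y_i$ at rate $\max\{r-s_i,0\}$. Second, under (A2), constraint \eqref{eq:B} forces column $j$ to vanish whenever $s_j<r$.

\subsection{Proof of Lemma~\ref{lmm:lower}}\label{app:lower}

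Take distinct messages $m_1,\dots,m_N,m_1',\dots,m_N'$. If $\chi<1$, then $y_i>0$, and we set $\sigma(m_j\mid t_i)=x_{ij}/y_i$. If $\chi>0$, we set
\[
\xi(m_j\mid t_i)=\frac{x_{ij}-(1-\chi)\mu_i\sigma(m_j\mid t_i)}{\chi\mu_i},
\qquad
\xi(m_i'\mid t_i)=\frac{\mu_i-y_i}{\chi\mu_i}.
\]
By \eqref{eq:C}, these are probability distributions. If $\chi=0$, the choice of $\xi$ is irrelevant. If $\chi=1$, let $\sigma$ pick any best message. In all cases $(t_i,m_j)$ has probability $x_{ij}$ and $(t_i,m_i')$ has probability $\mu_i-y_i$.

Suppose $m_j$ has positive probability. Then $s_j\ge r$, so $a_j$ has margin $r$, and by \eqref{eq:B} it gives Client a nonnegative payoff. Every treatment $a_h$ with a smaller margin has price $l_h$, so by (A2) it gives her at most zero. Hence she has a best response with margin $r$. Let her choose it.

Suppose $m_i'$ has positive probability. Client then knows that the problem is $t_i$, and $a_h$ gives her
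\[
\max\{w_{ih}-l_h,\ g_{ih}-r\}\le\max\{0,\ s_i-r\},
\]
with equality for $h=i$. Let her buy $a_i$, whose margin is $\min\{s_i,r\}$.

At unused messages, take any belief and any best response. No action has a margin above $r$, so $\sigma$ is optimal. Expert earns $\Pi(r,x)$. \qed

\subsection{Proof of Lemma~\ref{lmm:upper}}\label{app:upper}

\begin{claim}\label{clm:trim}
Let $r>0$, $j\in\{0,\dots,N\}$ and $z\in\RR_+^N$ satisfy $\sum_iz_i(g_{ij}-r)<0$. Put $I=\{i:g_{ij}<r\}$ and
\[
\theta=\frac{\sum_{i\notin I}z_i(g_{ij}-r)}{\sum_{i\in I}z_i(r-g_{ij})}\in[0,1).
\]
Define the \emph{trimmed} vector by $z'_i=\theta z_i$ for $i\in I$ and $z_i'=z_i$ otherwise. Then $\sum_iz_i'(g_{ij}-r)=0$ and
\begin{equation}\label{eq:trim}
r|z'|+\sum_i(z_i-z_i')\min\{s_i,r\}
=\sum_iz_ig_{ij}+(1-\theta)\sum_{i\in I}z_i\big(\min\{s_i,r\}-g_{ij}\big).
\end{equation}
Each term of the last sum is nonnegative, and it is positive if $z_i>0$ and $i\ne j$. If $j=0$, then $z'=0$.
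\end{claim}
\begin{proof}
The first equality is the definition of $\theta$. It gives $r|z'|=\sum_iz_i'g_{ij}$, and \eqref{eq:trim} follows. The signs follow from (A1) and the definition of $I$. If $j=0$, then $I$ contains every $i$ and $\theta=0$.
\end{proof}

Fix a $p$-equilibrium in which Expert earns $U$. As $\Pi^*_\chi\ge s_1$, we may assume $U\ge s_1$. Consider only messages of positive probability. For such an $m$, let $z_i^m$ be the probability of $(t_i,m)$. Let $e(m)$ and $u(m)\ge0$ be Expert's and Client's conditional payoffs. Among the actions that Client uses at $m$, let $a_{j(m)}$ have the largest conditional expected surplus, and call that surplus $\gamma(m)$. Then
\begin{equation}\label{eq:gamma}
e(m)+u(m)\le\gamma(m)\le s_N.
\end{equation}
Put $r=\max_me(m)\in[s_1,s_N]$, and call $m$ a \emph{top message} if $e(m)=r$. If $\chi<1$, non-credible Expert sends only top messages. So for every $\chi$, the top messages carry at least $(1-\chi)\mu_i$ of each $t_i$.

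We build $x$ message by message, starting from zero.
\begin{description}
\item[Case 1: $\gamma(m)\ge r$.] Here $j(m)\ne0$. Add $z^m$ to column $j(m)$. This raises $b_{j(m)}$ by $(\gamma(m)-r)|z^m|\ge0$. The mass $z^m$ contributes $r|z^m|\ge e(m)|z^m|$ to $\Pi$.
\item[Case 2: $\gamma(m)<r$.] Trim $z^m$ with $j=j(m)$, and add the trimmed vector to column $j(m)$. Nothing is added if $j(m)=0$. No $b_j$ changes. By \eqref{eq:trim}, the mass $z^m$ contributes at least $\gamma(m)|z^m|\ge e(m)|z^m|$ to $\Pi$.
\end{description}
Thus \eqref{eq:B} holds. All top messages fall under Case~1, so \eqref{eq:C} holds too. Summing over messages gives $U\le\Pi(r,x)\le\Pi^*_\chi$. \qed

\subsection{Proof of Proposition~\ref{prp:main}}\label{app:main}

Part (i) follows from Lemmas~\ref{lmm:lower} and~\ref{lmm:upper}. For part (ii), suppose $\Pi_\chi^*>\Pi_0^*$.

\begin{claim}\label{clm:slack}
Every solution of \eqref{prg} has $b_j=0$ for all $j$.
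\end{claim}
\begin{proof}
Let $(r,x)$ be a solution. Suppose first that $y_i=\mu_i$ whenever $s_i<r$. Adding $\mu_i-y_i$ to each $x_{ii}$ then preserves \eqref{eq:B} and gives a feasible point of $(\mathcal M_0)$. Its value is $r\ge\Pi_\chi^*$, a contradiction. So some $i$ has $s_i<r$ and $y_i<\mu_i$. If $b_j>0$, a small increase in $x_{ij}$ would be feasible and would raise $\Pi$.
\end{proof}

Fix an equilibrium and construct $(r,x)$ as in Appendix~\ref{app:upper}. Since $U=\Pi^*_\chi$, the pair $(r,x)$ is a solution, and each message contributes exactly $e(m)|z^m|$.

For a message in Case~1, this gives $e(m)=r$, and Claim~\ref{clm:slack} gives $\gamma(m)=r$. By \eqref{eq:gamma}, $u(m)=0$. Every action $a_j$ used at $m$ then has expected surplus $r$ and gives Client zero, so its margin is $r$. By (A2), $r\le s_j$, and hence $p_j=p_j^r$.

For a message in Case~2, equality requires $e(m)=\gamma(m)$, so again $u(m)=0$. It also requires the last sum in \eqref{eq:trim} to vanish. Some $i\in I$ has $z^m_i>0$, and by Claim~\ref{clm:trim} every such $i$ equals $j=j(m)$. Therefore $s_j<r$. By (A2), $I$ contains every index. So $m$ reveals $t_j$, and its trimmed vector is zero. Every action used at $m$ has surplus $\gamma(m)=s_j$, so by (A1) it is $a_j$. As $u(m)=0$, we get $p_j=l_j=p_j^r$.

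This proves (a), (c) and (d). Finally, replace $x$ by the actual joint probabilities of problem and treatment at top messages. This leaves $y$ unchanged. It also satisfies \eqref{eq:B}, because each treatment used at a top message has expected surplus $r$ there. So it is again a solution, and (b) holds. \qed

\subsection{Proof of Proposition~\ref{prp:closed}}\label{app:closed}

\emph{Part (i).} We always have $\Pi(r,x)\le r$. Since $s_1<s_2$, we have $\Pi(r,x)>s_1$ whenever $r>s_1$. So $\ev_\chi>s_1$ if and only if some feasible point has $r>s_1$. Let
\[
\beta_{ij}(r)=\frac{g_{ij}-r}{r-g_{1j}},\qquad
\beta_i=\max_{j\ge2}\beta_{ij}(s_1)>0\qquad(i,j\ge2).
\]
For $r>s_1$ we have $\beta_{ij}(r)<\beta_i$.

If $(r,x)$ is feasible and $r>s_1$, column 1 vanishes. For $j\ge2$, constraint \eqref{eq:B} reads $x_{1j}\le\sum_{i\ge2}x_{ij}\beta_{ij}(r)$. Hence $(1-\chi)\mu_1\le y_1<\sum_{i\ge2}\mu_i\beta_i$, that is, $\chi>\underline\chi$.

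Conversely, let $\chi>\underline\chi$, and let $j(i)$ attain $\beta_i$. For $r$ slightly above $s_1$, the numbers $\mu_i\beta_{ij(i)}(r)$ are positive and sum to more than $(1-\chi)\mu_1$. For each $i\ge2$, put all of $t_i$ in column $j(i)$, together with at most $\mu_i\beta_{ij(i)}(r)$ of $t_1$. Choose these amounts so that $y_1=(1-\chi)\mu_1$. The result is feasible.

\medskip\noindent\emph{Part (ii).} Let $\phi_i=s_i$ for $i<N$, and let $\phi_N=\omega s_{N-1}+(1-\omega)s_N$. Then $\sum_i\mu_i\phi_i=S-(1-\bar\chi)D$. We first show that
\begin{equation}\label{eq:phi}
r\le s_{N-1}\ \text{ and }\ \sum_iz_i(g_{ij}-r)\ge0
\quad\Longrightarrow\quad r|z|\le\sum_iz_i\phi_i
\end{equation}
for all $z\in\RR_+^N$ and $j\ge1$. If $j<N$, then $g_{ij}\le s_i=\phi_i$ for $i<N$, and $g_{Nj}\le s_j\le\phi_N$. This gives \eqref{eq:phi}. If $j=N$, then
\[
r|z|\le\sum_iz_i\big(\omega s_{N-1}+(1-\omega)g_{iN}\big)\le\sum_iz_i\phi_i,
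\]
where the last step uses the definition of $\omega$.

\begin{claim}\label{clm:bounds}
Let $\chi\in[0,1]$ and let $(r,x)$ be feasible. If $r\le s_{N-1}$, then $\Pi(r,x)\le S-(1-\bar\chi)D$. If $r>s_{N-1}$, then $\Pi(r,x)\le S-(1-\chi)D$.
\end{claim}
\begin{proof}
In the first case, apply \eqref{eq:phi} to each column and use $\min\{s_i,r\}\le\phi_i$. In the second case only column $N$ can be nonzero, and
\begin{equation}\label{eq:identity}
\Pi(r,x)=S-\sum_{i<N}x_{iN}(s_i-g_{iN})-b_N-(\mu_N-x_{NN})(s_N-r).
\end{equation}
Now use $x_{iN}\ge(1-\chi)\mu_i$.
\end{proof}

Let $\max\{\bar\chi,0\}<\chi<1$. Define $\hat x$ by $\hat x_{NN}=\mu_N$ and $\hat x_{iN}=(1-\chi)\mu_i$ for $i<N$, with all other entries zero. At $(\hat r,\hat x)$ we have $b_N=0$, and
\[
S-(1-\chi)D=\hat r\sum_i\hat x_{iN}+\chi\sum_{i<N}\mu_is_i .
\]
If $\hat r\le s_{N-1}$, then \eqref{eq:phi} bounds the right side by $S-(1-\bar\chi)D$, which contradicts $\chi>\bar\chi$. So $s_{N-1}<\hat r<s_N$, and $(\hat r,\hat x)$ is feasible with value $S-(1-\chi)D$. By Claim~\ref{clm:bounds} it is a solution, and every solution has $r>s_{N-1}$.

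In any solution $x_{1N}>0$, so \eqref{eq:B} forces $r<s_N$. Then \eqref{eq:identity} forces $x=\hat x$ and $b_N=0$, so $r=\hat r$. The solution is therefore unique.

The value is nondecreasing in $\chi$ on $[0,1]$ and strictly increasing on the interval under consideration. So Expert benefits from credibility. By Proposition~\ref{prp:main}(ii), every equilibrium sells all $N$ treatments and uses the prices $p^{\hat r}$. The strategies of Appendix~\ref{app:lower} for $(\hat r,\hat x)$ are those described in the statement. \qed

\subsection{Proof of Proposition~\ref{prp:ladder}}\label{app:ladder}

By Claim~\ref{clm:slack}, all $b_j$ are zero. By the same claim, no change of $x$ can keep $y$ fixed, preserve \eqref{eq:B}, and make some $b_j$ positive. Columns $1,\dots,k$ vanish.

\medskip\noindent\emph{Part (i).} By Proposition~\ref{prp:main}(ii), it suffices to rule out $x_{hj}>0$ with $h>k$ and $j\ne h$. Suppose there is such an entry with $g_{hj}\le r$. Moving it to column $h$ lowers neither $b_j$ nor $b_h$, and raises their sum by $x_{hj}(s_h-g_{hj})>0$. This is impossible.

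So every such entry has $g_{hj}>r$, which implies $j>h$. Fix one. As $b_j=0$, column $j$ contains some $t_i$ with $g_{ij}<r$, and by the previous step $i\le k$. For small $\varepsilon>0$, move $\varepsilon(r-g_{ij})$ of $t_h$ and $\varepsilon(g_{hj}-r)$ of $t_i$ from column $j$ to column $h$. This leaves $b_j$ unchanged. Treatment $a_h$ cures both problems, so $b_h$ rises by $c_j-c_h>0$ times the mass moved. This is again impossible.

\medskip\noindent\emph{Part (ii).} For $i\le k<j$, let $\kappa_{ij}=r-g_{ij}=c_j+r-l_i>0$. Suppose that $i<i'\le k$ and $j<j'$, with $x_{ij}>0$ and $x_{i'j'}>0$. Move $\varepsilon\kappa_{i'j}$ of $t_i$ from column $j$ to column $j'$. Move $\varepsilon\kappa_{ij}$ of $t_{i'}$ in the opposite direction. Then $b_j$ is unchanged, while $b_{j'}$ rises by
\[
\varepsilon(\kappa_{ij}\kappa_{i'j'}-\kappa_{i'j}\kappa_{ij'})=\varepsilon(c_{j'}-c_j)(l_{i'}-l_i)>0,
\]
a contradiction.

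\medskip\noindent\emph{Part (iii).} Suppose that $i<i'\le k$, $y_i<\mu_i$ and $y_{i'}>(1-\chi)\mu_{i'}$. Choose $j$ with $x_{i'j}>0$. Since $g_{i'j}<r$, constraint \eqref{eq:B} and (A2) give $s_j>r$. In column $j$, replace $\varepsilon/\kappa_{i'j}$ of $t_{i'}$ by $\varepsilon/\kappa_{ij}$ of $t_i$. This is feasible for small $\varepsilon$, and it changes $\Pi$ by
\[
\varepsilon\Big(\frac{r-s_i}{\kappa_{ij}}-\frac{r-s_{i'}}{\kappa_{i'j}}\Big).
\]
Because $\kappa_{ij}=(r-s_i)+(c_j-c_i)$, the ratio $(r-s_i)/\kappa_{ij}$ is a strictly increasing function of
\[
\frac{r-s_i}{c_j-c_i}=\frac{s_j-s_i}{c_j-c_i}-\frac{s_j-r}{c_j-c_i}.
\]
Under diminishing returns, the first fraction on the right is nonincreasing in $i$. The second is strictly increasing in $i$. So the change raises $\Pi$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prp:welfare}}\label{app:welfare}

We show that $\Pi_\chi^*$ is nondecreasing and continuous, using only (A1). The feasible set grows with $\chi$ and has a compact graph. So $\Pi_\chi^*$ is nondecreasing and upper semicontinuous, hence right-continuous.

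For left-continuity at $\chi>0$, take a solution $(r,x)$. We may assume $x\ne0$, since adding $\mu_N-y_N$ to $x_{NN}$ preserves feasibility and value. If $r=s_1$, the value is $s_1$ at all lower credibility levels. Otherwise fix $r'\in(s_1,r)$. At $(r',x)$, some $b_j$ is positive. For $\chi'<\chi$ close to $\chi$, column $j$ can therefore absorb the additional mass required by \eqref{eq:C}, which is at most $\chi-\chi'$. Adding mass does not lower $\Pi$. By \eqref{eq:scale}, $\Pi^*_{\chi'}\ge(r'/r)\Pi^*_\chi$ for all such $\chi'$. Now let $r'\to r$.

Part (i) is Proposition~\ref{prp:main}(ii)(d). In part (iii), the threshold comes from Proposition~\ref{prp:closed}(i). Applying Lemma~\ref{lmm:lower} to $(s_1,\operatorname{diag}\mu)$ gives a fully disclosing equilibrium with equal margins $s_1$, in which Client receives $S-s_1$.

For part (ii), let $(r_0,x)$ solve $(\mathcal M_0)$, so that $r_0=\ev_0\in(s_1,s_N)$. Any entry with $g_{ij}=r_0$ has $s_i>r_0$. Move each such entry to column $i$, which preserves feasibility. Every nonzero column $j$ now contains a problem with $g_{ij}>r_0$ and none with $g_{ij}=r_0$. Also $s_j>r_0$.

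Let $r$ be slightly above $r_0$. Keep each column $z$ whose average surplus exceeds $r_0$. It satisfies \eqref{eq:B} at $r$ and contributes $r|z|>r_0|z|$. Trim each remaining nonzero column at $r$. Its factor $\theta$ tends to one as $r\downarrow r_0$. Since $j\notin I$, equation \eqref{eq:trim} shows that this column too contributes more than $r_0|z|$. Given any $\chi>0$, choose $r$ so close to $r_0$ that all factors are at least $1-\chi$. The result is feasible for \eqref{prg} and has value above $r_0$. \qed

\subsection{Proof of Corollary~\ref{cor:example}}\label{app:example}

Here $s=(1,2,3)$, $S=2$, $D=1$, $\omega=\frac23$ and $\bar\chi=\frac79$. Proposition~\ref{prp:closed}(ii) and continuity give the value on $[\frac79,1]$. For $\chi\le\frac79$, Claim~\ref{clm:bounds} gives $\ev_\chi\le\frac{16}9$. This bound is attained by $r=2$, $x_{22}=x_{33}=\frac13$ and $x_{13}=\frac19$, which is feasible for $\chi\ge\frac23$.

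At $\chi=0$ we have $\Pi=r$, so Claim~\ref{clm:bounds} excludes $r>2$. If $\frac{16}9\le r\le2$, then \eqref{eq:B} gives
\[
y_1\le\frac13\Big(\frac{2-r}r+\frac{3-r}{r+1}\Big)<\frac13,
\]
which violates \eqref{eq:C}. Hence $\ev_0<\frac{16}9$.

Let $\chi\in(\frac23,\frac79)$ and fix an equilibrium. Claim~\ref{clm:bounds} gives $r\le2$, so by Proposition~\ref{prp:ladder}(i) only $t_1$ is overtreated. Client receives zero, so the lost surplus is $S-\ev_\chi=\frac29$. Each overtreatment wastes at most $2$. Hence $y_1\ge\frac19>(1-\chi)\mu_1$, and credible Expert overtreats with positive probability. \qed

\subsection{Proof of Proposition~\ref{prp:sharp}}\label{app:sharp}

\emph{Part (i).} The upper bound is Lemma~\ref{lmm:upper}. The lower bound uses the standard equal-revenue argument from monopoly pricing. Let $(r,x)$ be a solution. For $h\in(0,r]$, set $p_j=c_j+h$ for all $j$, and use the $\xi$ and $\sigma$ of Appendix~\ref{app:lower}. By \eqref{eq:B}, Client is willing to buy some treatment after each $m_j$ of positive probability. She is willing to buy after $m_i'$ if and only if $s_i\ge h$. This gives a $p$-equilibrium with payoff $hQ(h)$, where
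\[
Q(h)=\sum_iy_i+\sum_{i:\,s_i\ge h}(\mu_i-y_i).
\]
Let $U=\sup_{h\le r}hQ(h)$. Then $Q(h)\le\min\{1,U/h\}$. Since $Q(r)\ge1-\chi$, we also have $r\le U/(1-\chi)$. Therefore
\[
\Pi^*_\chi=\int_0^rQ(h)\,dh\le U+\int_U^{U/(1-\chi)}\frac Uh\,dh=U\Big(1+\ln\frac1{1-\chi}\Big).
\]

\noindent\emph{Part (ii).} Any $p$-equilibrium induces a joint distribution of problem and action that is \emph{obedient}: conditional on taking an action, Client finds it optimal. Prices above $1+\max_{i,j}w_{ij}$ can be lowered to that level without effect. The pairs of such bounded price lists and obedient distributions form a compact set. So Expert's payoff has a maximum $\bar U\le S$ on this set, and $\ev_\chi\le\bar U$ for all $\chi$.

Suppose $\bar U=S$. By (A1), each $t_i$ then receives $a_i$, and Client receives zero. So $p_i=l_i$ for all $i$, and obedience gives $w_{ij}\le l_j$, which is (A2). Thus $\bar U<S$ if (A2) fails. On the other hand, the point $(s_N,0)$ shows that $\Pi_1^*=S$, and $\Pi^*_\chi$ is continuous by Appendix~\ref{app:welfare}. \qed

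\subsection{Proof of Proposition~\ref{prp:hard}}\label{app:hard}

A set of vertices \emph{dominates} a vertex if it contains that vertex or one of its neighbors. Computing the least size $d$ of a set that dominates all vertices of a graph is NP-hard (Garey and Johnson, 1979). Take a graph with vertex set $V$ and $n=|V|\ge4$. Put
\[
N=2n+1,\qquad\varepsilon=\frac1{10n},\qquad K=2+200n^2,\qquad R=2NK.
\]
There are $N$ equally likely problems: a problem $v$ and a \emph{guard} $\bar v$ for each $v\in V$, and one more problem $*$. Every treatment costs $K$. The surpluses $g(t,a)$ are as follows.
\begin{itemize}
\item $a_v$ yields $1$ for $v$, $1-\varepsilon$ for each neighbor of $v$, $2$ for $\bar v$, and $0$ otherwise.
\item $a_{\bar v}$ yields $K$ for $\bar v$ and $-K$ otherwise.
\item $a_*$ yields $R$ for $*$ and $0$ otherwise.
\end{itemize}
All values $g+K$ are nonnegative, and (A1) holds. We multiply probabilities and ex ante payoffs by $N$, so that each problem has mass one. We show that
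\begin{equation}\label{eq:reduction}
\big|N\ev_\chi-R-\chi(nK+n-d)\big|\le\chi/5 .
\end{equation}
An estimate of $\ev_\chi$ with error at most $\chi/(4N)$ then determines $d$. As $0<\ev_\chi\le R$ and $R$ is polynomial in $n$, the proposition follows.

\medskip\noindent\emph{Lower bound.} Let $X$ be a dominating set of size $d$. For $v\in X$, give $a_v$ the margin $1-\varepsilon$ and $a_{\bar v}$ the margin $K-1-\varepsilon$. For $v\notin X$, give them the margins $3$ and $K$. Give $a_*$ the margin $R/(1+2n(1-\chi))\ge2K$, which is the highest. Expert uses a fully-revealing experiment and reports $*$ when non-credible.

After the report $*$, treatment $a_*$ gives Client zero. Each $a_v$ has expected surplus at most $(n+2)/(2n)<1-\varepsilon$, and each $a_{\bar v}$ has negative expected surplus. So $a_*$ is optimal. After the report $v$, she buys a treatment of margin $1-\varepsilon$, because $X$ dominates $v$. After the report $\bar v$, buying $a_{\bar v}$ is optimal. Expert earns
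\[
R+\chi\big[n(1-\varepsilon)+nK-d(1+\varepsilon)\big]\ge R+\chi(nK+n-d)-\chi/5 .
\]

\noindent\emph{Upper bound.} Take any $p$-equilibrium, and write Expert's payoff as $R+\chi(nK+n)-L$. We must show that $L\ge\chi(d-\frac15)$, so we may assume $L\le\chi n$. His payoff is then at least $R$, so a top message pays him at least $R/N=2K$. Actions other than $a_*$ yield a surplus of at most $K$. Hence, at a top message, $a_*$ has the largest expected surplus. Top messages thus earn him at most $Ry_*$ in total, where $y_*$ is the mass of $*$ that they carry.

Let $z(t,a)$ be the mass of $t$ that takes action $a$ after the other messages. Then $\sum_az(t,a)\le\chi$. Let $C\ge0$ be Client's total payoff after these messages, and let $G_t=\sum_az(t,a)g(t,a)$. Define the nonnegative numbers
\[
L_v=\chi-G_v,\qquad L_{\bar v}=\chi K-G_{\bar v},\qquad L_*=R(1-y_*)-G_* .
\]
Then $L\ge C+\sum_tL_t$. Put
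\[
\delta=\sum_{v}\Big[\chi-z(\bar v,a_{\bar v})+\sum_{t\ne\bar v}z(t,a_{\bar v})\Big].
\]
Each unit of $\chi-z(\bar v,a_{\bar v})$ adds at least $K-2$ to $L_{\bar v}$. Each unit of $z(t,a_{\bar v})$ with $t\ne\bar v$ adds at least a further $K$ to $L_t$. So $(K-2)\delta\le L\le\chi n$, and $\delta\le\chi/(200n)$.

Let $X$ be the set of $v$ for which $a_v$ has margin at most $1+\varepsilon$. Let $n_0$ be the number of vertices that $X$ does not dominate. Then $|X|+n_0\ge d$.

For $v\notin X$, Client's payoff from her purchases of $a_v$ is nonnegative. Only $\bar v$ can gain from $a_v$, by less than $1$ per unit, while each problem in $V$ loses more than $\varepsilon$ per unit. Hence
\[
\varepsilon\sum_{u\in V}z(u,a_v)\le z(\bar v,a_v)\le\chi-z(\bar v,a_{\bar v}).
\]
An undominated vertex obtains positive surplus only from treatments $a_v$ with $v\notin X$, and at most $1$ per unit. It follows that $\sum_{u\in V}L_u\ge\chi n_0-\delta/\varepsilon$.

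For $v\in X$, Client could buy $a_v$ whenever she buys $a_{\bar v}$. So her purchases of $a_{\bar v}$ after non-top messages give her at least
\[
(1-\varepsilon)z(\bar v,a_{\bar v})-(1+\varepsilon)\sum_{t\ne\bar v}z(t,a_{\bar v}).
\]
Summing over $X$ gives $C\ge(1-\varepsilon)\chi|X|-2\delta$. Altogether,
\[
L\ge\chi d-\chi n\varepsilon-\frac\delta\varepsilon-2\delta
\ge\chi\Big(d-\frac1{10}-\frac1{20}-\frac1{100}\Big)>\chi\Big(d-\frac15\Big).
\]
This proves \eqref{eq:reduction}. \qed

\end{document}
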